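# A Square-Root Law for Locality Sensitive Hashing with Extended Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended differential privacy (extended DP) protects an input against nearby alternatives, and locality sensitive hashing (LSH) lets a server compare inputs through short hashes. Existing combinations of the two either tolerate a failure probability over the hash seed, or start from a private copy of the whole input. On a domain with $N$ points, such a copy can require a privacy budget of order $\log N$.

In this paper, we show that every metric admitting LSH also admits a hash with pure extended DP, valid for every seed, whose budget grows only as $\sqrt{\log N}$. We then determine the worst-case budget for matching $m$ users to their nearest neighbors with additive loss $\alpha$. It is
$$\Theta\Big(\sqrt{\log N\,\log m\,/\,\alpha^{3}}\Big)$$
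whenever $\log m\le \alpha\log N/\log^2(1/\alpha)$, and our bounds agree within a factor $O(\log(1/\alpha))$ for all larger $m$. For arbitrary metrics the answer is $\Theta((\log N+\log m)/\alpha)$. Thus LSH makes comparing inputs quadratically cheaper than releasing them, in the dependence on $\log N$.

## 1 Introduction

*Extended differential privacy* [10] with budget $\varepsilon$ asks that two inputs at distance $d(x,x')$ produce each output with probabilities within a factor $e^{\varepsilon d(x,x')}$. It therefore hides a user's input within a radius of about $1/\varepsilon$. This works well for locations in the plane [1]. In high dimension, however, a packing argument [5,14] shows that an accurate private copy of the input needs a budget proportional to the dimension.

Many applications do not need a copy. In *friend matching*, a server only has to find out which users are close to each other. Fernandes, Kawamoto and Murakami [12] proposed to do this with *locality sensitive hashing* (LSH), which is available for the angular, Jaccard, Hamming and many other metrics.

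They gave two mechanisms. LSHRR hashes the input and then flips bits at random. It applies to every LSH metric, but its guarantee for that metric has an additive term and a failure probability over the seed. LapLSH adds Laplace noise to the input and then hashes it. Its guarantee is pure, but it is implemented for Euclidean inputs and perturbs every coordinate. This leaves a basic question: *does LSH by itself make pure extended DP cheaper, and by how much?*

We answer this question with a new mechanism, EnvLSH, and a matching lower bound. The mechanism replaces the hash bits by Gaussian processes with the same correlations, and then replaces these processes by Lipschitz envelopes. Privacy follows from the Lipschitz property alone. The difficulty is to prove that the output still encodes distances, to the optimal accuracy.

**Contributions.** We prove the following results.

- For every LSH metric on $N$ points, EnvLSH publishes $O(\alpha^{-2}\ln m)$ bits per user. Ranking these strings by Hamming distance solves friend matching with loss $\alpha$. The mechanism provides pure extended DP for every seed, with budget $O(\sqrt{\ln N\ln m/\alpha^3}+\alpha^{-2}\ln m)$. A local growth parameter can replace $\ln N$, which covers infinite domains (Theorem 1 and Corollary 1).
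- The dependence on all three parameters is optimal among non-interactive protocols when $\ln m\le\alpha\ln N/\ln^2(1/\alpha)$. The lower bound holds on subsets of the Hamming cube (Theorem 2).
- Without the LSH assumption, friend matching is in the worst case as expensive as releasing the inputs (Theorem 3).
- For the angular, Hamming and Jaccard metrics in dimension $n$, at fixed accuracy, the optimal budget is $\Theta(\sqrt{n\ln m})$ (Corollary 3).

These results concern the privacy budget. We do not optimize constants or running time. Complete proofs are given in Appendix A.

## 2 Related Work

### 2.1 Extended DP

Boedihardjo, Strohmer and Vershynin [5] relate the accuracy of releasing a point under extended DP to the packing numbers of balls. The growth condition in Definition 4 is essentially theirs. Our budget depends on the square root of this growth parameter, whereas the budget for release depends on it linearly. Hu, Nguyen and Rahimian [16] obtain tight bounds for a different task, minimum-cost bipartite matching of Euclidean points. Their optimal high-dimensional mechanism uses a trusted server.

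### 2.2 Privacy-Preserving LSH and Sketches

Our starting point is [12]. Aumüller et al. [4] privatize MinHash with a failure probability $\delta$. Cui et al. [11] use LSHRR for semantic search, with privacy measured in the pseudometric induced by a fixed hash.

Kenthapadi et al. [18] and Stausholm [25] add noise to linear sketches. The latter obtains pure DP, and her result gives budget $O(\sqrt n)$ on the $n$-dimensional Hamming cube for constant $m$ and $\alpha$. Linear sketches also apply to the sphere, so we claim no novelty for a $\sqrt n$ upper bound in these two cases. Such bounds depend on the ambient dimension, which for an $N$-point LSH metric can be polynomial in $N$. McGregor et al. [20] prove a lower bound for two-party private Hamming distance. We know of no earlier $o(\log N)$ bound for pure friend matching in all LSH metrics, and no earlier lower bound of order $\alpha^{-3/2}$.

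### 2.3 Geometry of LSH Metrics

LSH metrics have negative type. The scale $\sqrt{\log N}$ is familiar for such metrics from the theorem of Arora, Rao and Vazirani [3] and from the random zero sets of [2,8]. A zero set separates far points with constant probability. This suffices to tell equal inputs from far ones, but it does not estimate intermediate distances, as friend matching requires.

Our use of concentration for the maximum of a Gaussian process over a ball comes from this line of work; see Rothvoss [24]. The envelopes are those of McShane's extension theorem [21], and Lipschitz extensions are an established tool in privacy [17]. Lemma 4 is related to the inner product estimates used for the gap-Hamming problem [7]. Our lower bound is in the spirit of the data-processing bounds for correlation estimation in [13].

## 3 Preliminaries

Throughout, $(\mathcal X,d)$ is a separable metric space with $d\le1$, and $B(x,r)$ is a closed ball. We write $|\cdot|$ for the Euclidean norm, $\mathbb S^{\kappa-1}$ for the unit sphere of $\mathbb R^\kappa$, and $d_{\mathcal V}$ for the Hamming distance on $\mathcal V=\{0,1\}^\kappa$. Constants, including those in $O(\cdot)$, are absolute unless stated otherwise. We fix a sufficiently small absolute constant $\alpha_0\le 1/100$.

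### 3.1 Locality Sensitive Hashing

**Definition 1 (LSH metric [9,12]).** We call $d$ an *LSH metric* if some random function $h:\mathcal X\to\{0,1\}$ satisfies $\Pr[h(x)\ne h(x')]=d(x,x')$ for all $x,x'$.

In this case $1-2d(x,x')=\mathbb E[(2h(x)-1)(2h(x')-1)]$ is a positive semidefinite kernel. Hence every finite $Z\subseteq\mathcal X$ has unit vectors $\varphi(z)\in\mathbb R^{|Z|}$ with
$$\langle\varphi(z),\varphi(z')\rangle=1-2d(z,z'),\qquad |\varphi(z)-\varphi(z')|^2=4d(z,z').\tag{1}$$
Our upper bounds use only (1) and the triangle inequality.

### 3.2 Examples

Sampling a coordinate gives the normalized Hamming distance. One-bit MinHash gives half the Jaccard distance between nonempty sets, and we use this normalization. The sign of a Gaussian projection gives the angular distance $d_\theta(y,y')=\frac1\pi\arccos\langle y,y'\rangle$ on the sphere [9]. We write $H_{\sf proj}$ for the concatenation of $\kappa$ independent such sign bits.

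### 3.3 Privacy Measures and Friend Matching

**Definition 2 (Pure extended DP [10]).** A mechanism $A$ provides *$(\varepsilon d,0)$-XDP* if $A(x)[S]\le e^{\varepsilon d(x,x')}A(x')[S]$ for all inputs $x,x'$ and all events $S$.

In a *friend matching protocol*, $m\ge3$ users hold inputs $x_1,\dots,x_m$. A public seed $r$ is drawn independently of the inputs. Each user $i$ publishes $A_{i,r}(x_i)$, using independent private coins. From the seed and the reports, the server recommends $k$ other users to each user. As in [12], the *utility loss* of a user is her average distance to the recommended users, minus her average distance to her $k$ true nearest neighbors.

**Definition 3 (Optimal budget).** A protocol has *budget* $\varepsilon$ if $A_{i,r}$ provides $(\varepsilon d,0)$-XDP for every $i$ and every $r$. It is *$\alpha$-accurate* if, for $k=1$, all inputs and each user, the utility loss is at most $\alpha$ with probability at least $9/10$. We let $\varepsilon^*(\mathcal X,m,\alpha)$ be the infimum of the budgets of $\alpha$-accurate protocols.

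We write $\varepsilon_{\sf LSH}(N,m,\alpha)$ for the supremum of $\varepsilon^*$ over LSH metrics on at most $N$ points, and $\varepsilon_{\sf all}(N,m,\alpha)$ for the supremum over all metrics on at most $N$ points.

**Definition 4 (Net).** Let $D\ge1$. A finite set $Z\subseteq\mathcal X$ is an *$(\alpha,D)$-net* if every $x\in\mathcal X$ is within distance $\alpha$ of $Z$, and $|Z\cap B(x,j\alpha)|\le e^{jD}$ for all $x$ and all integers $j\ge1$.

For example, a domain with at most $N$ points, where $N\ge3$, is an $(\alpha,\ln N)$-net of itself.

## 4 Privacy Properties of LSH with a Public Seed

We first explain why the two natural designs do not reach the optimal budget.

**Hashing first.** Fix the seed of LSHRR on the sphere. There are arbitrarily close inputs on opposite sides of the first hyperplane, and the likelihood ratio of their first output bits is a constant different from $1$. So LSHRR has no finite budget in the sense of Definition 3. This is consistent with the guarantee in [12], which averages over the seed for a fixed pair of inputs.

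Smoothing each hash bit does not solve the problem. On the Hamming cube $\{0,1\}^n$, an $L$-Lipschitz function has correlation at most $L/(2n)$ with the sampled bit $2x_i-1$. Approximating that bit thus requires $L=\Omega(n)$.

**Adding noise first.** Suppose that $N$ points have pairwise distance $3\alpha$, and that a mechanism with budget $\varepsilon$ returns its input with probability at least $1/2$. On any one input, each point is then returned with probability at least $e^{-3\alpha\varepsilon}/2$. Hence $\varepsilon\ge\ln(N/2)/(3\alpha)$.

**Keeping only the correlations.** On the cube, the Gaussian process $n^{-1/2}\sum_i g_i(2x_i-1)$ has the same correlations as a sampled bit, but spreads its dependence over all coordinates. By (1), an analogous process exists for every LSH metric. It is this process that we make Lipschitz.

## 5 An Envelope-based Privacy Mechanism

Fix an LSH metric $d$, an accuracy $\alpha\in(0,\alpha_0]$, an $(\alpha,D)$-net $Z$, and a hash length $\kappa\ge\alpha^{-2}$. Put
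$$L=150\sqrt{D/\alpha+\kappa},\qquad b=3\sqrt\kappa .$$

**Construction of the envelope.** For $x\in\mathcal X$ and $g\in\mathbb R^{|Z|}$, define
$$F_x(g)=\tfrac12\max_{z\in Z}\big\{\langle g,\varphi(z)\rangle-L\,d(x,z)\big\}+\tfrac12\min_{z\in Z}\big\{\langle g,\varphi(z)\rangle+L\,d(x,z)\big\}.\tag{2}$$
This is the midpoint of the upper and lower $L$-Lipschitz envelopes of $z\mapsto\langle g,\varphi(z)\rangle$. For Gaussian $g$, either envelope alone may be far from the process. However, the two deviations have opposite means and small fluctuations, so the midpoint stays close to it.

**Construction of EnvLSH.** Publishing $\kappa$ noisy values of (2) separately would cost a budget of order $\kappa L$. We reduce this to $\sqrt\kappa L$ by sampling a single direction in $\mathbb R^\kappa$.

**Definition 5 (EnvLSH).** The public seed consists of a matrix $\Gamma\in\mathbb R^{\kappa\times|Z|}$ with independent $N(0,1)$ entries, and an independent hash $H_{\sf proj}:\mathbb R^\kappa\to\mathcal V$. On input $x$, the mechanism

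1. samples $Y\in\mathbb S^{\kappa-1}$ with density, relative to the uniform measure, proportional to
$$\exp\big(-b\,\big|F_x(\Gamma^{\top}y)-\sqrt\kappa/2\big|\big);\tag{3}$$
2. outputs $H_{\sf proj}(Y)$.

Step 1 is an instance of the exponential mechanism [22]. Intuitively, for $x\in Z$ it picks a direction at angle about $60^\circ$ from $\Gamma\varphi(x)$, and is otherwise nearly uniform.

## 6 Privacy and Utility Analyses of the Mechanism

### 6.1 Privacy for Every Seed

**Proposition 1 (XDP of EnvLSH).** *For every seed, EnvLSH provides $(\varepsilon d,0)$-XDP with*
$$\varepsilon=2bL=900\sqrt{\kappa(D/\alpha+\kappa)}.$$

In particular, privacy holds even if the server chooses the seed maliciously.

### 6.2 Utility

Define $\Psi(s)=\frac1\pi\arccos\frac{1-2s}{4}$ for $s\in[0,1]$. This function is increasing, with $\Psi'\ge1/(2\pi)$.

**Theorem 1 (EnvLSH preserves distances).** *Let $v,v'$ be the outputs of EnvLSH on any inputs $x,x'$, with a common random seed and independent private coins. Then*
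$$\Pr\Big[\,\big|d_{\mathcal V}(v,v')/\kappa-\Psi(d(x,x'))\big|>C\alpha\Big]\le Ce^{-\alpha^2\kappa}.$$

The envelope approximates the Gaussian process only to within about $\sqrt\alpha$, yet the error in Theorem 1 is $O(\alpha)$. The reason is the triangle inequality. If $d(z,z')=O(\alpha)$, then $\varphi(z)-\varphi(z')$ has length $O(\sqrt\alpha)$, but its inner product with *every* $\varphi(w)$ is $O(\alpha)$. This gain is what produces the optimal exponent of $\alpha$.

**Corollary 1 (Friend matching).** *Run EnvLSH with $\kappa=\lceil C\alpha^{-2}\ln m\rceil$ for a large enough constant $C$, and recommend nearest neighbors in $d_{\mathcal V}$. The budget is*
$$O\Big(\sqrt{D\ln m/\alpha^{3}}+\alpha^{-2}\ln m\Big).$$
*With probability at least $1-1/(10m)$, the utility loss is $O(\alpha)$ simultaneously for all users and all $k$.*

The saving over release can also be stated for each individual metric.

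**Corollary 2 (Comparing versus releasing).** *Let $d$ be a totally bounded LSH metric and $\alpha\le\alpha_0$. Suppose that some $(\varepsilon_0d,0)$-XDP mechanism returns a point within $\alpha/2$ of its input with probability at least $1/2$. Then friend matching with loss $O(\alpha)$ is possible with budget $O(\sqrt{\kappa\varepsilon_0}+\kappa)$, where $\kappa=O(\alpha^{-2}\ln m)$.*

## 7 Optimality of the Privacy Budget

The lower bounds in this section allow arbitrary seeds, report lengths and computation.

### 7.1 LSH Metrics

**Theorem 2 (Square-root law).** *Let $0<\alpha\le\alpha_0$, $m\ge3$ and $N\ge\alpha^{-8}$. Then*
$$\varepsilon_{\sf LSH}(N,m,\alpha)\le C\left(\frac{\ln m}{\alpha}+\min\left\{\sqrt{\frac{\ln N\ln m}{\alpha^3}},\ \frac{\ln N}{\alpha}\right\}\right),$$
$$\varepsilon_{\sf LSH}(N,m,\alpha)\ge c\left(\frac{\ln m}{\alpha}+\min\left\{\sqrt{\frac{\ln N\ln m}{\alpha^3}},\ \frac{\ln N}{\alpha\ln(1/\alpha)}\right\}\right).$$
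*In particular, if $\ln m\le\alpha\ln N/\ln^2(1/\alpha)$, then*
$$\varepsilon_{\sf LSH}(N,m,\alpha)=\Theta\Big(\sqrt{\ln N\,\ln m/\alpha^3}\Big).$$

In the hard instance, one user has rated every item, while the other users have each rated about an $\alpha$ fraction of the items. One of them agrees with the first user on all the items she rated. Privacy limits what she can reveal about her ratings. It also limits what she can reveal about *which* items they concern, and this second limit costs the extra factor $\alpha^{-1/2}$.

### 7.2 Arbitrary Metrics

**Theorem 3 (No saving without LSH).** *Let $0<\alpha\le\alpha_0$, $m\ge3$ and $N\ge\alpha^{-8}$. Then*
$$\varepsilon_{\sf all}(N,m,\alpha)=\Theta\big((\ln N+\ln m)/\alpha\big).$$

### 7.3 The Standard Metrics

**Corollary 3.** *Fix $\alpha\in(0,\alpha_0]$. Let $\mathcal X$ be $\mathbb S^{n-1}$ with the angular metric, $\{0,1\}^n$ with the normalized Hamming metric, or the nonempty subsets of $[n]$ with the Jaccard metric. For $3\le m\le e^{cn}$, we have $\varepsilon^*(\mathcal X,m,\alpha)=\Theta(\sqrt{n\ln m})$, with constants depending only on $\alpha$.*

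## 8 Conclusion

We showed that the existence of LSH lowers the cost of pure extended DP for friend matching from $\log N$ to $\sqrt{\log N}$, and we found the optimal dependence on the number of users and on the accuracy.

Three questions remain open. A factor of up to $O(\ln(1/\alpha))$ separates the bounds of Theorem 2 for very large $m$. Our lower bounds do not cover interactive protocols. Finally, evaluating (2) scans the whole net, and we do not give an implementation that runs in time polynomial in $\log N$.

## References

1. Andrés, M.E., Bordenabe, N.E., Chatzikokolakis, K., Palamidessi, C.: Geo-indistinguishability: differential privacy for location-based systems. CCS (2013)
2. Arora, S., Lee, J.R., Naor, A.: Euclidean distortion and the sparsest cut. J. Amer. Math. Soc. 21 (2008)
3. Arora, S., Rao, S., Vazirani, U.: Expander flows, geometric embeddings and graph partitioning. J. ACM 56 (2009)
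4. Aumüller, M., Bourgeat, A., Schmurr, J.: Differentially private sketches for Jaccard similarity estimation. arXiv:2008.08134
5. Boedihardjo, M., Strohmer, T., Vershynin, R.: Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329
6. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
7. Chakrabarti, A., Regev, O.: An optimal lower bound on the communication complexity of gap-Hamming-distance. SIAM J. Comput. 41 (2012)
8. Chang, A., Naor, A., Ren, K.: Random zero sets with local growth guarantees. arXiv:2410.21931
9. Charikar, M.: Similarity estimation techniques from rounding algorithms. STOC (2002)
10. Chatzikokolakis, K., Andrés, M.E., Bordenabe, N.E., Palamidessi, C.: Broadening the scope of differential privacy using metrics. PETS (2013)
11. Cui, H., Li, Z., Dinh, T.T.A., Wang, M.: MESS: fast and private semantic search on multi-graph HNSW. arXiv:2607.28999
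12. Fernandes, N., Kawamoto, Y., Murakami, T.: Locality sensitive hashing with extended differential privacy. ESORICS (2021). arXiv:2010.09393
13. Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O.: Communication complexity of estimating correlations. STOC (2019)
14. Hardt, M., Talwar, K.: On the geometry of differential privacy. STOC (2010)
15. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bull. Amer. Math. Soc. 43 (2006)
16. Hu, H.B., Nguyen, D., Rahimian, M.A.: Matching under metric privacy. arXiv:2611.31208
17. Kasiviswanathan, S.P., Nissim, K., Raskhodnikova, S., Smith, A.: Analyzing graphs with node differential privacy. TCC (2013)
18. Kenthapadi, K., Korolova, A., Mironov, I., Mishra, N.: Privacy via the Johnson–Lindenstrauss transform. arXiv:1204.2606
19. Ledoux, M.: The Concentration of Measure Phenomenon. AMS (2001)
20. McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K., Vadhan, S.: The limits of two-party differential privacy. FOCS (2010)
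21. McShane, E.J.: Extension of range of functions. Bull. Amer. Math. Soc. 40 (1934)
22. McSherry, F., Talwar, K.: Mechanism design via differential privacy. FOCS (2007)
23. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
24. Rothvoss, T.: Lecture notes on the ARV algorithm for sparsest cut. arXiv:1607.00854
25. Stausholm, N.M.: Improved differentially private Euclidean distance approximation. arXiv:2203.11561

## Appendix A. Proofs of the Results

We use Hoeffding's inequality and the following standard facts.

**(T1) Gaussian concentration [6].** If $f$ is $K$-Lipschitz and $g$ is standard Gaussian, then $\mathbb Ee^{\lambda(f(g)-\mathbb Ef)}\le e^{\lambda^2K^2/2}$ for all real $\lambda$. For the uniform measure on $\mathbb S^{n-1}$, the corresponding bound is $e^{C\lambda^2K^2/n}$ [19].

**(T2) Bounded differences [6].** If changing one of $n$ independent arguments changes $f$ by at most $K$, then $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2nK^2/8}$.

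**(T3) Gaussian hypercontractivity [23, Sect. 11.1].** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^\kappa$, and let $|\lambda|<1$. A $\lambda$-correlated pair of standard Gaussian vectors has density
$$\Phi_\lambda(u,u')=(1-\lambda^2)^{-\kappa/2}\exp\frac{2\lambda\langle u,u'\rangle-\lambda^2(|u|^2+|u'|^2)}{2(1-\lambda^2)}$$
relative to $\gamma\otimes\gamma$. For nonnegative functions $f,f'$,
$$\iint f(u)f'(u')\Phi_\lambda(u,u')\,d\gamma(u)\,d\gamma(u')\le\|f\|_{1+|\lambda|}\|f'\|_{1+|\lambda|}.$$

### A.1 Proof of Proposition 1

The triangle inequality gives $|F_x(g)-F_{x'}(g)|\le L\,d(x,x')$ for every $g$. So replacing $x$ by $x'$ changes the weight (3), and also its integral, by a factor of at most $e^{bLd(x,x')}$. Step 2 is post-processing. ∎

### A.2 Proof of Theorem 1

Put $t=\alpha^2\kappa$, so that $1\le t\le\alpha\kappa$ and $\sqrt t=\alpha\sqrt\kappa$. We call an event *likely* if it fails with probability $O(e^{-t})$. We intersect only a bounded number of such events.

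Fix $x$, and choose $\hat x\in Z$ with $d(x,\hat x)\le\alpha$. The vector $a=\Gamma\varphi(\hat x)$ is standard Gaussian in $\mathbb R^\kappa$. Write $\hat a=a/|a|$. We call $a$ *regular* if $\big||a|-\sqrt\kappa\big|\le3\alpha\sqrt\kappa$. This is likely, by (T1) and $\sqrt\kappa-1\le\mathbb E|a|\le\sqrt\kappa$.

Let $Z_x=Z\cap B(x,4\alpha)$, and define $F_x^{\rm loc}$ by (2) with $Z_x$ in place of $Z$. Put
$$v_z=\varphi(z)-\varphi(\hat x),\qquad R(g)=F_x^{\rm loc}(g)-\langle g,\varphi(\hat x)\rangle .$$

**Lemma 1 (Local envelope).** *The function $R$ is odd and $\sqrt{20\alpha}$-Lipschitz. For all $g$, all $w\in Z$ and all $s\in\mathbb R$,*
$$|R(g+s\varphi(w))-R(g)|\le10\alpha|s|.\tag{4}$$

*Proof.* We have
$$R(g)=\tfrac12\max_{z\in Z_x}\{\langle g,v_z\rangle-Ld(x,z)\}+\tfrac12\min_{z\in Z_x}\{\langle g,v_z\rangle+Ld(x,z)\}.$$
Negating $g$ exchanges and negates the two terms. For $z\in Z_x$ we have $d(z,\hat x)\le5\alpha$. Hence (1) gives $|v_z|^2\le20\alpha$, and the triangle inequality gives
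$$|\langle v_z,\varphi(w)\rangle|=2|d(z,w)-d(\hat x,w)|\le10\alpha .$$
Both Lipschitz bounds pass to maxima and minima. ∎

Given $\Gamma$, we compare three distributions on $\mathbb S^{\kappa-1}$:

- $P$ is the law of $Y$ in Definition 5.
- $P^{\rm loc}$ is defined by (3) with $F_x^{\rm loc}$ in place of $F_x$.
- $\nu_a$ has density proportional to $\exp(-b|\langle a,y\rangle-\sqrt\kappa/2|)$. It depends only on $a$.

Let $p=dP^{\rm loc}/d\nu_a$ and $\|p\|^2=\int p^2\,d\nu_a$.

**Lemma 2 (Comparison of distributions).** *For every regular $a$,*
$$\mathbb E\big[\|p\|^2\,\big|\,a\big]\le e^{1700\alpha\kappa},\qquad \mathbb E\big[\mathrm{TV}(P,P^{\rm loc})\,\big|\,a\big]\le e^{-\alpha\kappa}.$$

*Proof.* Condition on $a$. For each fixed unit vector $y$,
$$\Gamma^\top y=g_y+\langle a,y\rangle\varphi(\hat x),$$
where $g_y$ is standard Gaussian on $\varphi(\hat x)^\perp$ and $|\langle a,y\rangle|\le2\sqrt\kappa$.

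*First bound.* We can write $p=e^W/\int e^Wd\nu_a$, where by (4),
$$|W(y)|\le b|R(\Gamma^\top y)|\le b\big(|R(g_y)|+20\alpha\sqrt\kappa\big).$$
Jensen's inequality gives
$$\|p\|^2\le\int e^{2W}d\nu_a\int e^{-2W}d\nu_a\le\int e^{4|W|}d\nu_a .$$
Since $R$ is odd, $R(g_y)$ has mean zero, so (T1) gives $\mathbb Ee^{\lambda|R(g_y)|}\le2e^{10\alpha\lambda^2}$. Taking $\lambda=4b=12\sqrt\kappa$ and using Fubini's theorem, we obtain
$$\mathbb E[\|p\|^2\mid a]\le2e^{(1440+240)\alpha\kappa}\le e^{1700\alpha\kappa}.$$

*Second bound.* For $z\in Z\setminus Z_x$, put $d_z=d(x,z)>4\alpha$. Then
$$d_z-d(x,\hat x)\ge\tfrac34d_z,\qquad |v_z|^2\le5d_z,\qquad |\langle\varphi(\hat x),v_z\rangle|\le\tfrac52d_z .$$
Compare the term of each such $z$ in (2) with the term of $\hat x\in Z_x$. Since $5\sqrt\kappa\le L/4$, we get
$$|F_x(\Gamma^\top y)-F_x^{\rm loc}(\Gamma^\top y)|\le\max_{z\notin Z_x}\big(|\langle\Gamma^\top y,v_z\rangle|-\tfrac34Ld_z\big)_+\le T(y),$$
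where $T(y)=\max_{z\notin Z_x}\big(|\langle g_y,v_z\rangle|-\tfrac12Ld_z\big)_+$ and an empty maximum is $0$.

Thus $dP/d\nu_a$ is proportional to $pe^{\Delta}$ for some $\Delta$ with $|\Delta|\le bT$. Normalizing a nonnegative function at most doubles its $L^1$ distance from a probability density. Therefore
$$\mathrm{TV}(P,P^{\rm loc})\le\int p\,(e^{bT}-1)\,d\nu_a.\tag{5}$$
Because $2b\le L/10$,
$$(e^{bT(y)}-1)^2\le\sum_{z\notin Z_x}\exp\Big(\tfrac L{10}\big(|\langle g_y,v_z\rangle|-\tfrac12Ld_z\big)\Big).$$
The term of $z$ has expectation at most $2\exp(L^2d_z/40-L^2d_z/20)=2e^{-L^2d_z/40}$. Group the points by $j\alpha<d_z\le(j+1)\alpha$, and note that $L^2\alpha/40\ge562(D+\alpha\kappa)$. This gives
$$\mathbb E\big[(e^{bT(y)}-1)^2\mid a\big]\le\sum_{j\ge4}2e^{(j+1)D-562j(D+\alpha\kappa)}\le e^{-2248\alpha\kappa}.$$
By Cauchy–Schwarz, the conditional expectation of (5) is at most $e^{(1700-2248)\alpha\kappa/2}\le e^{-\alpha\kappa}$. ∎

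By Lemma 2, replacing $P$ by $P^{\rm loc}$ for both users changes the probability of any event by $O(e^{-t})$. **From now on, $Y$ is drawn from $P^{\rm loc}$.** Primed symbols refer to the second user.

**Lemma 3 (Alignment).** *It is likely that $\tau:=\langle Y,\hat a\rangle=\frac12+O(\alpha)$. For each fixed $w\in Z$, with $\rho=1-2d(\hat x,w)$, it is likely that*
$$\langle Y,\Gamma\varphi(w)\rangle=\sqrt\kappa\,\big(\rho/2+O(\alpha)\big).$$

*Proof.* Fix a regular $a$, and put $\tau_0=\sqrt\kappa/(2|a|)$. Then $\tau_0=\frac12+O(\alpha)$, $\tau_0\in[0.45,0.55]$, and $2\kappa\le b|a|\le4\kappa$. Under $\nu_a$, the density of $\tau$ on $(-1,1)$ is proportional to
$$\exp\big(\beta(\tau)-\beta(\tau_0)-b|a|\,|\tau-\tau_0|\big),\qquad \beta(\tau)=\tfrac{\kappa-3}2\ln(1-\tau^2).$$
The function $\beta$ is concave, and $|\beta'|\le\kappa$ on $[0.4,0.6]$. So this weight is at most $e^{-\kappa|\tau-\tau_0|}$ everywhere, and at least $e^{-5\kappa|\tau-\tau_0|}$ when $|\tau-\tau_0|\le0.05$. Its integral is at least $1/(5\kappa)$, whence
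$$\nu_a[\,|\tau-\tau_0|>s\,]\le10e^{-\kappa s}.$$
Take $s=1702\alpha$. Cauchy–Schwarz and Lemma 2 give $\Pr[\,|\tau-\tau_0|>s\mid a\,]\le\sqrt{10}\,e^{-\alpha\kappa}$. This proves the first claim.

For the second claim we no longer condition on $a$. Put $\psi=\varphi(w)-\rho\varphi(\hat x)$, so that $\psi\perp\varphi(\hat x)$ and $|\psi|\le1$. Applying (4) twice gives
$$|F_x^{\rm loc}(g+s\psi)-F_x^{\rm loc}(g)|\le20\alpha|s|.\tag{6}$$
Let $\omega_\Gamma$ be the density of $P^{\rm loc}$ relative to the uniform measure $\sigma$. For unit vectors $y,\tilde y$,
$$(\Gamma+\lambda y\psi^\top)^\top\tilde y=\Gamma^\top\tilde y+\lambda\langle y,\tilde y\rangle\psi .$$
By (6), this shift of $\Gamma$ changes every weight, and hence the normalizing integral, by a factor of at most $e^{20b\alpha|\lambda|}$. So $\omega_{\Gamma+\lambda y\psi^\top}(y)\le e^{40b\alpha|\lambda|}\omega_\Gamma(y)$. Completing the square in the Gaussian density of $\Gamma$, for each fixed $y$, yields
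$$\mathbb Ee^{\lambda\langle Y,\Gamma\psi\rangle}=\int e^{\lambda^2|\psi|^2/2}\;\mathbb E\big[\omega_{\Gamma+\lambda y\psi^\top}(y)\big]\,d\sigma(y)\le e^{\lambda^2/2+40b\alpha|\lambda|}.$$
Take $\lambda=\pm\sqrt{2t}$. By Markov's inequality, it is likely that
$$|\langle Y,\Gamma\psi\rangle|\le40b\alpha+\sqrt{2t}=O(\alpha\sqrt\kappa).$$
The claim follows from $\langle Y,\Gamma\varphi(w)\rangle=\rho\tau|a|+\langle Y,\Gamma\psi\rangle$. ∎

**Lemma 4 (Residuals).** *It is likely that $\langle Y-\tau\hat a,\ Y'-\tau'\hat a'\rangle=O(\alpha)$.*

*Proof.* By Lemma 2 and Markov's inequality, it is likely that $\|p\|^2,\|p'\|^2\le e^{1701\alpha\kappa}$. Fix such a $\Gamma$. Then $Y$ and $Y'$ are independent.

Write $Y=\tau\hat a+\sqrt{1-\tau^2}\,V$, with $V$ a unit vector orthogonal to $a$. Put $U=\chi V+\zeta\hat a$, where $\chi$ has the chi distribution with $\kappa-1$ degrees of freedom, $\zeta\sim N(0,1)$, and both are drawn independently of everything else.

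If $Y$ had law $\nu_a$, then $V$ would be uniform on the unit sphere of $a^\perp$, and $U$ would have law $\gamma$. The actual density $f$ of $U$ relative to $\gamma$ is therefore a conditional expectation of $p$, so $\int f^2d\gamma\le\|p\|^2$. Jensen's inequality for the measure $f\,d\gamma$ gives
$$\|f\|_{1+\alpha}^{1+\alpha}\le\Big(\int f^2d\gamma\Big)^{\alpha}\le e^{1701t}.$$
The same holds for $U'$, constructed independently from $Y'$. By (T3), $\mathbb E\,\Phi_{\pm\alpha}(U,U')\le e^{3402t}$. So with probability at least $1-2e^{-t}$, we have $\Phi_{\pm\alpha}(U,U')\le e^{3403t}$ for both signs. Taking logarithms gives
$$|\langle U,U'\rangle|\le\tfrac\alpha2\big(|U|^2+|U'|^2\big)+3403\,\alpha\kappa .$$
It is also likely that $\chi,\chi'\in[\sqrt\kappa/2,2\sqrt\kappa]$ and $|\zeta|,|\zeta'|\le2\alpha\sqrt\kappa$. On these events,
$$\chi\chi'|\langle V,V'\rangle|\le|\langle U,U'\rangle|+|\zeta|\chi'+|\zeta'|\chi+|\zeta\zeta'|=O(\alpha\kappa).$$
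Hence $\langle V,V'\rangle=O(\alpha)$. ∎

*Proof of Theorem 1.* Let $\rho=1-2d(\hat x,\hat x')=1-2d(x,x')+O(\alpha)$. Each vector $a\pm a'$ is $\sqrt{2\pm2\rho}$ times a standard Gaussian vector. By concentration of their norms and polarization, it is likely that $\langle\hat a,\hat a'\rangle=\rho+O(\alpha)$.

Apply Lemma 3 to $Y$ with $w=\hat x'$, and to $Y'$ with $w=\hat x$. Together with Lemma 4, this makes it likely that
$$\begin{aligned}\langle Y,Y'\rangle&=\tau\langle\hat a,Y'\rangle+\tau'\langle Y,\hat a'\rangle-\tau\tau'\langle\hat a,\hat a'\rangle+\langle Y-\tau\hat a,Y'-\tau'\hat a'\rangle\\&=\tfrac\rho4+\tfrac\rho4-\tfrac\rho4+O(\alpha).\end{aligned}$$
Since $|\rho/4|\le1/4$, it follows that $d_\theta(Y,Y')=\Psi(d(x,x'))+O(\alpha)$.

Given $Y$ and $Y'$, the distance $d_{\mathcal V}(v,v')$ is binomial with parameters $\kappa$ and $d_\theta(Y,Y')$. By Hoeffding's inequality, it is within $\alpha\kappa$ of its mean except with probability $2e^{-2t}$. ∎

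### A.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The budget follows from Proposition 1. By Theorem 1 and a union bound, with probability at least $1-1/(10m)$, all normalized Hamming distances are within $O(\alpha)$ of the values $\Psi(d(x_i,x_j))$.

Since $\Psi'\ge1/(2\pi)$, whenever user $j$ is ranked ahead of user $j'$ for user $i$, we have $d(x_i,x_j)\le d(x_i,x_{j'})+O(\alpha)$. Pair the recommended users who are not true nearest neighbors with the true nearest neighbors who were missed, and average over the pairs. ∎

*Proof of Corollary 2.* Let $Z$ be a maximal set with pairwise distances greater than $\alpha$. It is finite, and every point is within $\alpha$ of it. The balls $B(z,\alpha/2)$ are disjoint. On input $x$, the given mechanism lands in the ball around each $z\in Z\cap B(x,j\alpha)$ with probability at least $e^{-j\alpha\varepsilon_0}/2$. Thus $|Z\cap B(x,j\alpha)|\le2e^{j\alpha\varepsilon_0}$, and $Z$ is an $(\alpha,1+\alpha\varepsilon_0)$-net. Now apply Proposition 1 and Corollary 1, using $1/\alpha\le\kappa$. ∎

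### A.4 A Planted-Friend Lemma

Let $\eta$ and $\mu$ be distributions on $\mathcal X$, and let $K_u$ be a distribution on $\mathcal X$ for each $u$. Draw a *query* $u\sim\eta$ and a *friend* $x\sim K_u$. Independently draw $m-2$ *decoys* from $\mu$. We call this experiment *separated* if, with probability at least $9/10$, every decoy is at distance more than $d(u,x)+\alpha$ from $u$. Define
$$M(\varepsilon)=\sup_f\ \mathbb E_{u\sim\eta}\Big(\int f\,dK_u\Big)^2,$$
where $f$ ranges over positive functions such that $\int f\,d\mu=1$ and $\ln f$ is $\varepsilon$-Lipschitz.

**Lemma 5 (Planted friend).** *If the experiment is separated and some $\alpha$-accurate protocol has budget $\varepsilon$, then $M(\varepsilon)\ge0.64(m-1)\ge m^{1/5}$.*

*Proof.* Give the query to user $1$, the friend to a uniformly random user $I\in\{2,\dots,m\}$, and the decoys to the others. The recommendation $\hat I$ for user $1$ equals $I$ with probability at least $0.8$. Fix a seed $r$ for which this holds.

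Let $Q_i=\int A_{i,r}(x)\,d\mu(x)$, and let $f_{i,o}(x)$ be the density of $A_{i,r}(x)$ relative to $Q_i$ at the report $o$. By privacy, $f_{i,o}$ is admissible in the definition of $M(\varepsilon)$ for almost every $o$. (For infinite $\mathcal X$, choose the densities on a countable dense set and extend them by continuity.)

Let $\mathbb E_0$ refer to the experiment in which all of the users $2,\dots,m$ hold decoys. Their reports $o_i\sim Q_i$ are then independent of $u$. Relative to this experiment, the one with $I=i$ has likelihood ratio $\Lambda_i=\int f_{i,o_i}\,dK_u$. Therefore
$$0.8\le\frac1{m-1}\mathbb E_0\sum_{i}\Lambda_i\mathbf 1[\hat I=i]\le\frac1{m-1}\Big(\sum_i\mathbb E_0\Lambda_i^2\Big)^{1/2}\le\sqrt{\frac{M(\varepsilon)}{m-1}}.$$
Finally, $0.64(m-1)\ge m^{1/5}$ for all $m\ge3$. ∎

As a first application, take two points at distance $2\alpha$, which form an LSH metric. Place the query and the friend at one point, and the decoys at the other. Then $M(\varepsilon)\le e^{4\alpha\varepsilon}$, so
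$$\varepsilon_{\sf LSH}(N,m,\alpha)\ge\frac{\ln m}{20\alpha}.\tag{7}$$

### A.5 Proof of Theorem 2

**Upper bound.** In any metric on at most $N$ points, let each user report $z$ with probability proportional to $e^{-\varepsilon d(x,z)/2}$ [22]. This has budget $\varepsilon$, and $\Pr[d(x,z)>\alpha/4]\le Ne^{-\varepsilon\alpha/8}$. If all reports are within $\alpha/4$ of the inputs, matching the reports has loss at most $\alpha$. Hence
$$\varepsilon_{\sf all}(N,m,\alpha)\le8\ln(10mN)/\alpha.\tag{8}$$
This proves the upper bound when $\ln m>\alpha\ln N$. Otherwise, apply Corollary 1 with $Z=\mathcal X$, $D=\ln N$, and accuracy a small constant multiple of $\alpha$. In this range its first term dominates the second.

**The hard instance.** If $\ln m>(\ln N)/400$, the lower bound follows from (7). So assume $\ln m\le(\ln N)/400$. Put
$$q=\Big\lfloor\frac1{5\alpha}\Big\rfloor,\qquad s=\lceil\log_2q\rceil,\qquad \ell=\Big\lfloor\frac{\ln N}{5s}\Big\rfloor,\qquad n=\ell qs .$$
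We have $s\le\log_2(1/\alpha)$ and $N\ge\alpha^{-8}$. Hence $\ell\ge1$ and $(\ln N)/10\le\ell s\le(\ln N)/5$.

Points are subsets of $[\ell]\times[q]\times[s]\times\{\pm1\}$, with the normalized Hamming metric $d(S,S')=|S\triangle S'|/(2n)$. We use two kinds of points.

- A *dense* point $u\in\{\pm1\}^{[\ell]\times[q]\times[s]}$ is the set of all $(i,j,k,u_{ijk})$.
- A *sparse* point $(J,w)\in[q]^\ell\times\{\pm1\}^{[\ell]\times[s]}$ is the set of all $(i,J_i,k,w_{ik})$.

Let $\mathcal A$ be the set of sparse points, and let $\mu$ be uniform on $\mathcal A$. For dense $u$, let $K_u$ choose $J$ uniformly and set $w_{ik}=u_{iJ_ik}$.

There are too many dense points to keep them all. Apply Carathéodory's theorem to the vectors $(K_u(x)K_u(x'))_{x,x'\in\mathcal A}$. It gives a distribution $\eta$ on at most $|\mathcal A|^2+1$ dense points under which these vectors have the same mean as under the uniform distribution. Consequently, for every $f$,
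$$\mathbb E_{u\sim\eta}\Big(\int f\,dK_u\Big)^2=\mathbb E_{u\text{ uniform}}\Big(\int f\,dK_u\Big)^2.\tag{9}$$
Let $\mathcal X=\mathcal A\cup\operatorname{supp}\eta$. Since $|\mathcal A|=(q2^s)^\ell\le4^{\ell s}$, we have $|\mathcal X|\le|\mathcal A|^3\le N$.

**Separation.** The distance from $u$ to $(J,w)$ is
$$\frac{n-\ell s}{2n}+\frac{\#\{(i,k):w_{ik}\ne u_{iJ_ik}\}}n .$$
For the friend, the count is zero. For a decoy, it is binomial with parameters $\ell s$ and $1/2$, whatever $u$ is. So it exceeds $\ell s/4$ except with probability $e^{-\ell s/8}$, and then the gap exceeds $1/(4q)>\alpha$. Since $me^{-\ell s/8}\le m^{-4}<1/10$, the experiment is separated.

**The second moment.** Suppose that $\varepsilon\le\ell q$, and let $f$ be admissible. The right side of (9) equals $\mathbb E[f(J,w)f(J',w')]$ for the following pair of points. The vectors $J,J'$ are independent and uniform. Given them, $w$ and $w'$ are uniform, agree on the rows in $S=\{i:J_i=J_i'\}$, and are independent on the other rows.

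Put $\bar f(J)=\mathbb E_wf(J,w)$. For fixed $J$ and $S$, let $f_{J,S}(w_S)$ be the average of $f(J,w)$ over the rows outside $S$. Flipping one sign moves a point by $1/n$, so it changes $\ln f_{J,S}$ by at most $\varepsilon/n$. By (T2) with $\lambda=2$ and Jensen's inequality,
$$\mathbb Ef_{J,S}^2\le\bar f(J)^2e^{\theta|S|},\qquad\text{where }\theta=\frac{s\varepsilon^2}{2n^2}\le\frac12 .$$
Cauchy–Schwarz, applied for each fixed $J,J'$, now gives
$$\mathbb E[f(J,w)f(J',w')]\le\mathbb E\big[\bar f(J)\bar f(J')e^{\theta|S|}\big]=\tilde{\mathbb E}\,e^{\theta|S|}.$$
Here $\tilde{\mathbb E}$ draws $J$ and $J'$ independently with density $\bar f$ relative to the uniform distribution.

Changing one coordinate $J_i$ moves a point by $s/n=1/(\ell q)$. It therefore changes $\bar f$ by a factor of at most $e^{\varepsilon/(\ell q)}<3$. So under $\tilde{\mathbb E}$, each value of $J_i$ has probability at most $3/q$ given all other coordinates of $J$, and hence also given $J_1,\dots,J_{i-1}$. Fix $J'$ and reveal the coordinates of $J$ in order. This gives
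$$\tilde{\mathbb E}\,e^{\theta|S|}\le\Big(1+\frac3q(e^\theta-1)\Big)^\ell\le e^{6\ell\theta/q}.$$
We conclude that $\ln M(\varepsilon)\le3\varepsilon^2/(\ell sq^3)$ whenever $\varepsilon\le\ell q$. By Lemma 5, every $\alpha$-accurate protocol has
$$\varepsilon\ge\min\Big\{\sqrt{\ell s\,q^3\ln m/15},\ \ell q\Big\}.$$
Substitute $q\ge1/(10\alpha)$, $\ell s\ge(\ln N)/10$ and $s\le\log_2(1/\alpha)$, and combine the result with (7). This proves the lower bound.

When $\ln m\le\alpha\ln N/\ln^2(1/\alpha)$, both minima in the theorem equal the square-root term, which also dominates $(\ln m)/\alpha$. ∎

### A.6 Proof of Theorem 3

The upper bound is (8). By (7), it remains to prove $\varepsilon=\Omega((\ln N)/\alpha)$ when $m\le N^{1/4}$. Since $\alpha_0$ is small, $N$ is large.

For every large even $N'$, there is a $3$-regular expander on $N'$ vertices [15]. That is, for the uniform measure $\mu$, a uniform directed edge $(x,x')$ and an absolute constant $C_P$, every function $f$ satisfies
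$$\operatorname{Var}_\mu f\le C_P\,\mathbb E\,(f(x)-f(x'))^2.$$
Take $N'\in\{N-1,N\}$ and $r_0=\lfloor\frac12\log_3N'\rfloor$. Let $d=\min\{1,\alpha\cdot\mathrm{dist}/r_0\}$, where $\mathrm{dist}$ is the graph distance.

Take $\eta=\mu$, and let the friend equal the query. A ball of radius $\alpha$ has at most $3\sqrt{N'}$ points, so the experiment is separated. Every admissible $f$ satisfies
$$\mathbb Ef^2-1\le C_P\,(e^{\varepsilon\alpha/r_0}-1)^2\,\mathbb Ef^2 .$$
Lemma 5 requires $\sup_f\mathbb Ef^2\ge1.28$. Hence $\varepsilon\alpha/r_0$ is bounded below by a positive absolute constant. ∎

### A.7 Proof of Corollary 3

At any fixed radius, each of the three spaces has a cover of size $e^{O(n)}$. So Corollary 1 gives the upper bound.

For the lower bound, take $\eta=\mu$ and let the friend equal the query. On the sphere and the cube, let $\mu$ be uniform. For the Jaccard metric, fix $n'=\lfloor n/2\rfloor$ disjoint pairs of items, and let $\mu$ choose one item uniformly from each pair. Two such sets that differ in $k$ pairs are at distance $k/(n'+k)$, which lies in $[k/(2n'),k/n']$.

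In each case, a ball of radius $\alpha$ around a point of the support has measure $e^{-\Omega(n)}$. So the experiment is separated when $c$ is small enough. For admissible $f$, Jensen's inequality gives $\mathbb E\ln f\le0$. Applying (T1) or (T2) to $\ln f$ then gives $\mathbb Ef^2\le e^{O(\varepsilon^2/n)}$. By Lemma 5, $\varepsilon=\Omega(\sqrt{n\ln m})$. ∎
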